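# On the number of scalar products needed to predict the $q$-norm of a vector uniformly distributed on the sphere, as $q\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $e$ be uniformly distributed on the unit sphere of $\mathbb R^n$, and let $n\to\infty$ and $q=q_n\to\infty$ ($q=\infty$ is allowed). We find the limit of the largest share of the variance of $\|e\|_q^2$ that can be explained by $k$ adaptively chosen scalar products $\langle s_j,e\rangle$. This share passes from $0$ to $1$ when $k$ is of order $n/\min\{q,\ln n\}$, and the transition is given by an explicit formula. For directions fixed in advance, the share tends to zero whenever $k=o(n)$.

Bibliography: 12 titles.

## 1. Introduction

Let $e$ be a random vector with the uniform distribution on the unit Euclidean sphere of $\mathbb R^n$.

Gorbunov, Vorontsova and Gasnikov [1] bounded $\mathbb E\|e\|_q^2$ and $\mathbb E[\langle s,e\rangle^2\|e\|_q^2]$, two quantities that govern the convergence of random directional search. Their second bound is, up to a constant, the first one multiplied by $\mathbb E\langle s,e\rangle^2$. In fact, invariance under signed permutations gives the identity
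$$\mathbb E[\langle s,e\rangle^2\|e\|_q^2]=\mathbb E\langle s,e\rangle^2\cdot\mathbb E\|e\|_q^2 .$$
This suggests that one scalar product says almost nothing about the norm. We ask how many scalar products are needed to learn it, when each direction may depend on the previous answers. Since the norm is concentrated, the prediction error has to be compared with its variance.

The order of the variance of the $q$-norm of a Gaussian vector was found in 2015 in [2], except for $q$ of order $\ln n$. The remaining range was settled in 2017 in [3]. Adaptive linear measurements were studied in 2011–2014 in [4–8] for the recovery of sparse signals. The closest results are the lower bounds of [6, 7] and the algorithm of [8], which determine, up to a constant factor, the signal strength needed to locate a planted spike. I am not aware of earlier work on predicting a norm within its own fluctuations.

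Our main result is Theorem 1. It answers the question, with the exact constant, for every sequence $q=q_n\to\infty$. For example, if $q\to\infty$, $q=o(\ln n)$ and $kq/n\to\lambda$, then the largest explained share of the variance tends to
$$\Phi(a)-\tfrac12e^{-a^2/2},\qquad a=\sqrt{2\lambda+2/\pi}-\sqrt{2/\pi},$$
where $\Phi$ is the standard normal distribution function. Bounded $q$ is not treated.

## 2. Problem statement and formulation of the result

A *strategy* with $k$ queries chooses vectors $s_1,\dots,s_k$ in turn and learns $\langle s_j,e\rangle$. Each $s_j$ is a measurable function of the previous answers and of independent auxiliary randomness. We may assume that the $s_j$ are orthonormal. Let $\mathcal F$ be generated by the answers and the auxiliary randomness. For $2<q\le\infty$ put
$$R(n,k,q)=\sup_{\text{strategies}}\frac{\operatorname{Var}\mathbb E[\|e\|_q^2\mid\mathcal F]}{\operatorname{Var}\|e\|_q^2}.$$
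Thus $1-R$ is the least mean square error of prediction, divided by the variance. Let $R_0$ be the same supremum over directions fixed in advance.

Put $\theta^2=\min\{2q,\ n\mathbb E\|e\|_q^2\}$. We consider the regime
$$n\to\infty,\qquad q\to\infty,\qquad \min\Big\{1,\frac{2\ln n}{q}\Big\}\to\beta,\qquad \frac{k\theta^2}{2n}\to\lambda\in[0,\infty).\tag{1}$$
Define $a\ge0$, $\ell$ and $p=p(\lambda)$ by
$$\frac{a^2}2+a\sqrt{\frac2\pi}=\lambda,\qquad \ell=\tfrac12e^{-a^2/2},\qquad p=\Phi(a)-\ell.\tag{2}$$
The function $p$ increases continuously from $0$ to $1$. For $\beta<1$ let $u\oplus v=(u^{1/\beta}+v^{1/\beta})^\beta$, which means $\max\{u,v\}$ when $\beta=0$, and set
$$J_\beta(\kappa)=-\int_0^1\ln\Big(1-\kappa+\kappa\,\frac{1\oplus x}{1+x}\Big)\frac{dx}x,\qquad \Psi_\beta(\kappa)=\frac{J_\beta(\kappa)}{J_\beta(1)}.$$
For $\beta=1$ set $\Psi_1(\kappa)=\kappa$. We shall prove that $R\to\Psi_\beta(p)$.

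The informal reason is as follows. The variance of the norm comes from the rare coordinates of $\sqrt n\,e$ of size about $\theta$. Such a coordinate visibly shifts a signed sum of $\theta^2$ coordinates, so one query tests about $\theta^2$ coordinates at once. Repeated queries amount to a sequential test, for each coordinate, of whether a Brownian motion has drift $0$ or $\pm1$. The best test of mean duration $2\lambda$ detects the drift with probability $p$. Knowing a fraction $p$ of the large coordinates explains the share $\Psi_\beta(p)$ of the variance.

We need five lemmas. Below, $Z$ is a standard normal variable, $g$ is a standard Gaussian vector in $\mathbb R^n$, and $c,C$ are positive constants independent of $n$. In Lemmas 2–5 we also assume $q\le\ln^3n$; this restriction is removed in the proof of the theorem.

The first lemma solves the testing problem. Its stopping region is a wedge, as in the test of Sobel and Wald [9]. Put $L(t,x)=e^{-t/2}\cosh x$.

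**Lemma 1.** (a) *Let $B$ be a Brownian motion and $\tau=\inf\{t\ge a^2:|B_t|\le(t-a^2)/2\}$. If $B$ has drift $0$, then $\mathbb E\tau=2\lambda$. If it has drift $\pm1$, then $\mathbb P(\tau=\infty)=p$.*

(b) *There is a function $V(t,x)$ on $[0,\infty)\times\mathbb R$, with $V_x$ bounded and Lipschitz, such that*
$$V\le L,\quad V\le C(1+|x|),\quad V(0,0)=1-p+\ell\lambda,\quad \mathbb EV(t+s,x+\sqrt s\,Z)\ge V(t,x)-\ell s/2 .$$

*Proof.* (a) Condition on $B_{a^2}=x$. Without drift, the distance to the wedge has drift $-1/2$, so it vanishes after mean time $2|x|$. Hence $\mathbb E\tau=a^2+2a\sqrt{2/\pi}=2\lambda$.

With drift $1$, the wedge is hit almost surely if $x<0$, and is avoided with probability $1-e^{-x}$ if $x>0$. Averaging over $x\sim N(a^2,a^2)$ gives $\Phi(a)-\ell$. Drift $-1$ is symmetric.

(b) For $t\ge a^2$ put $z=|x|-(t-a^2)/2$, so that $L=\frac12e^{-|x|-t/2}+\ell e^z$. Define $V$ by replacing $e^z$ with $1+z$ wherever $z>0$. For $t<a^2$ put
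$$V(t,x)=\mathbb EV(a^2,x+\sqrt{a^2-t}\,Z)+\tfrac\ell2(a^2-t).$$
Note that $V(a^2,x)=\ell(1+|x|+e^{-|x|})$ has a bounded Lipschitz second derivative. The regularity, the growth bound and the value $V(0,0)$ follow directly from these formulas.

The expression $V_t+\frac12V_{xx}$ equals $0$ inside the wedge and $-\ell/2$ outside it, so Itô's formula gives the last inequality. Finally, $V\le L$ is clear for $t\ge a^2$. For $t<a^2$ it follows from $L_t+\frac12L_{xx}=0$ and $(L-V)(a^2,x)\ge\ell x^2/2$. ∎

Next we describe the fluctuations of the norm. Put
$$\psi_y(x)=1-e^{-(|x|/y)^q},\qquad m(y)=\mathbb E\psi_y(Z),\qquad F_y=\prod_{i=1}^n(1-\psi_y(g_i)).$$
Then
$$f:=\Gamma(1-2/q)\,\|g\|_q^2=\int_0^\infty(1-F_y)\,2y\,dy.\tag{3}$$
Define $\mu$ by $nm(\mu)=1$, and put $b(y)=-ym'(y)/m(y)$ and $b=b(\mu)$. From now on we take $\theta=\min\{\sqrt{2q},\mu\}$. By Lemma 2, this changes $\theta$ only by a factor $1+o(1)$.

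Call an even function $w=w_n\ge0$ *localized* if, for large $n$,
$$\mathbb E\big[w(Z);\ ||Z|-\theta|>t\big]\le e^{-t^2/8}\,\mathbb Ew(Z)\qquad\text{for all }t\ge\sqrt\theta .$$
For $u>0$ and $A\subset\{1,\dots,n\}$ put
$$y(u)=\mu u^{-1/b},\qquad G_u^A=\prod_{i\in A}(1-\psi_{y(u)}(g_i)),\qquad G_u=F_{y(u)},\qquad f_\varepsilon=2\int_\varepsilon^{1/\varepsilon}G_u\frac{du}u .$$

**Lemma 2.** *We have $n\mathbb E\|e\|_q^2\sim\mu^2$, $\theta^2\asymp\min\{q,\ln n\}$ and $\mu^4/n=o(\operatorname{Var}f)$.*

(a) *If $\beta=1$, there is an even function $\varphi\ge0$ such that $\varphi^2$ is localized and*
$$(\mathbb E\varphi(Z))^2\le e^{-c\theta^2}\mathbb E\varphi(Z)^2,\qquad \operatorname{Var}\Big(f-\sum_i\varphi(g_i)\Big)=o\big(n\mathbb E\varphi(Z)^2\big).$$

(b) *If $\beta<1$, then $\theta^2\sim2\ln n$. For each $u>0$ the function $\psi_{y(u)}$ is localized and $nm(y(u))\to u$. Moreover, $\lim_{\varepsilon\to0}\limsup_n\operatorname{Var}(f+f_\varepsilon)=0$ and $\operatorname{Var}f\to8J_\beta(1)$.*

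*Proof.* The function $\psi_y$ is within a factor $2$ of $\min\{1,(|x|/y)^q\}$. For $r=1,2$, the density on $(0,\infty)$ proportional to $\min\{1,(x/y)^q\}^re^{-x^2/2}$ is $1$-strongly log-concave, with mode $\min\{y,\sqrt{rq}\}$. Therefore
$$\mathbb E\big[\psi_y(Z)^r;\ \big||Z|-\min\{y,\sqrt{rq}\}\big|>t\big]\le8e^{-t^2/2}\,\mathbb E\psi_y(Z)^r.\tag{4}$$
Differentiation gives $b(y)=\mathbb E[(Z^2-1)\psi_y(Z)]/m(y)$. By (4),
$$b(y)\sim\min\{y^2,q\}\quad\text{uniformly as }y,q\to\infty.\tag{5}$$
Integrating, we get $\ln m(y)\sim-y^2/2$ for large $y\le\sqrt q$. Also $m(y)\ge\frac12\mathbb P(|Z|>y)$, so $\mu^2\ge(2-o(1))\ln n$.

It follows that $\mu^2\sim2\ln n$ if $\beta<1$. In all cases $b\sim\min\{q,2\ln n\}$, $b/q\to\beta$ and $\theta^2\asymp b$. With $y_0=\sqrt b/2$, relation (5) also gives $nm(y(u))\to u$ and, for large $n$,
$$nm(y)\le(\mu/y)^{b/2}\ \ (y\ge\mu),\qquad nm(y)\ge(\mu/y)^{b/5}\ \ (y_0\le y\le\mu),\qquad nm(y)\ge n^{2/3}\ \ (y\le y_0).\tag{6}$$
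Since $1-nm(y)\le\mathbb EF_y\le e^{-nm(y)}$, we obtain $\mathbb Ef\sim\mu^2$, while $\mathbb E\|g\|_q^2=n\mathbb E\|e\|_q^2$. The part $y\le y_0$ of (3) has variance $O(e^{-\sqrt n})$, which will be negligible.

(a) Now $b\sim q$. Put $\sigma^2=n\mathbb E\psi_\mu(Z)^2$ and $z=(|Z|/\mu)^q$. Since $b=qn\mathbb E[ze^{-z}]$ and $1-e^{-z}-ze^{-z}\ge\frac12(1-e^{-z})^2$, we have $\sigma^2\le2(1-b/q)\to0$.

Expand $F_y$ in products of the centered variables $\psi_y(g_i)-m(y)$. The linear terms, integrated over $y\ge y_0$, contribute $\sum_i\varphi(g_i)$ plus a constant to (3), where
$$\varphi(x)=\int_{y_0}^\infty\psi_y(x)(1-m(y))^{n-1}\,2y\,dy .$$
Let $v(y)=\operatorname{Var}\psi_y(Z)$. The terms of order at least two have variance at most
$$\tbinom n2v(y)^2\big(\mathbb E(1-\psi_y(Z))^2\big)^{n-2}\le\big(nv(y)\,e^{-nm(y)/3}\big)^2 .$$
For $y\le\mu$ we have $\psi_y\le(\mu/y)^q\psi_\mu$, so $nv(y)\le(\mu/y)^{2q}\sigma^2$. For $y\ge\mu$ we have $nv(y)\le\min\{\sigma^2,nm(y)\}\le\sigma^{3/2}(\mu/y)^{b/8}$. By (6) and Minkowski's inequality, the integral of these terms over $y\ge y_0$ has $L^2$ norm $O(\sigma^{3/2}\mu^2/q)$.

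On the other hand,
$$c\,\mu^2q^{-1}\psi_\mu(x)\le\varphi(x)\le C(\mu^2+x^2)\,\psi_\mu(x).$$
The lower bound comes from $y\in[\mu,\mu e^{1/q}]$. For the upper bound, use $\psi_y\le(\mu/y)^q\psi_\mu$ and (6) when $y\le\mu$, and $\psi_y\le\min\{1,(|x|/y)^q\}$ when $y\ge\mu$. Hence $n\mathbb E\varphi(Z)^2\ge c\sigma^2\mu^4/q^2$, and the nonlinear terms are negligible.

By (4) with $r=2$, both $\psi_\mu^2$ and $\varphi^2$ are localized, since polynomial factors in $q\asymp\theta^2$ are absorbed when $t\ge\sqrt\theta$. Splitting at $|Z|=\theta/2$ and applying Cauchy–Schwarz, we get $(\mathbb Eh)^2\le e^{-c\theta^2}\mathbb Eh^2$ for $h=\varphi(Z)$ and for $h=\psi_\mu(Z)$. The second case gives $\sigma^2\ge e^{c\theta^2}/n$. Thus the part $y\le y_0$ is negligible as well, and $\mu^4/n=o(\operatorname{Var}f)$.

(b) Now $\theta=\mu$ and $y(u)=\theta+o(1)<\sqrt q$, so (4) gives localization. The substitution $y=y(u)$ turns $2y\,dy$ into $(2\mu^2/b)u^{-2/b}\,du/u$, and $\mu^2/b\to1$. Together with (6) and $\operatorname{Var}F_y\le\min\{nm(y),e^{-nm(y)}\}$, this proves the claim about $f+f_\varepsilon$.

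We compute the variance in a more general form, to be used later. Let $A$ be a random set such that $\mathbb EG_u^A\to e^{-\kappa u}$ for all $u$, and put
$$f_\varepsilon^A=2\int_\varepsilon^{1/\varepsilon}e^{-(1-\kappa)u}\,G_u^A\,\frac{du}u .$$
We have $G_u^AG_v^A=G_{u'}^A$ with $u'=(u^{q/b}+v^{q/b})^{b/q}\to u\oplus v$, and $G_u^A$ is monotone in $u$. Hence
$$\operatorname{Var}f_\varepsilon^A\to I_\varepsilon(\kappa):=4\iint_{[\varepsilon,1/\varepsilon]^2}\Big(e^{-(1-\kappa)(u+v)-\kappa(u\oplus v)}-e^{-u-v}\Big)\frac{du\,dv}{uv}.\tag{7}$$
By symmetry, the substitution $v=xu$ and Frullani's formula, $I_\varepsilon(\kappa)\to8J_\beta(\kappa)$ as $\varepsilon\to0$. Taking $A=\{1,\dots,n\}$ and $\kappa=1$ gives $\operatorname{Var}f\to8J_\beta(1)>0$. ∎

Let $R^G$ and $R_0^G$ be defined like $R$ and $R_0$, with $g$ in place of $e$. Write $P$ for the orthogonal projection onto the span of the queries, and put $Q=I-P$ and $t_i=P_{ii}$. In the Gaussian problem the answers $\xi_j=\langle s_j,g\rangle$ are independent standard normal variables. Given $\mathcal F$, the vector $g$ has law $N(M,Q)$, where $M=Pg$.

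**Lemma 3.** *For any $k=o(n)$ we have $R=R^G+o(1)$ and $R_0\to0$.*

*Proof.* Take $e=g/|g|$. The moments of $\|g\|_q$ of fixed order are comparable, so $\|g\|_q^2-n\|e\|_q^2$ has $L^2$ norm $O(\mu^2/\sqrt n)$. By Lemma 2 this is negligible. A strategy for $e$ can simulate one for $g$ by drawing $|g|$ itself, so $R\ge R^G-o(1)$.

Conversely, run a strategy on $\sqrt n\,e$ and put $\tilde g=\sqrt n\,Pe+\chi\,Qe/|Qe|$, where $\chi^2$ is an independent chi-square variable with $n-k$ degrees of freedom. Given $\mathcal F$, the vector $\tilde g$ has law $N(\sqrt nPe,Q)$. Also
$$\sqrt n\,e-\tilde g=(\sqrt n\,|Qe|/\chi-1)\,Q\tilde g .$$
The scalar factor is $O(n^{-1/2})$ in $L^8$, and $\mathbb E\|Q\tilde g\|_q^8\le\mathbb E\|g\|_q^8$ by Jensen's inequality. So $\|\tilde g\|_q^2-n\|e\|_q^2$ is again $O(\mu^2/\sqrt n)$ in $L^2$.

Now $\mathbb E[\|\tilde g\|_q^2\mid\mathcal F]$ is the same function of the answers as in the Gaussian problem. The answers are distributed as $k$ coordinates of $\sqrt n\,e$. Their density is proportional to $(1-|x|^2/n)_+^{(n-k-2)/2}$, and its ratio to the Gaussian density is largest at $|x|^2=k+2$. By Stirling's formula this maximum is $1+o(1)$; compare [10]. Hence $R\le R^G+o(1)$, and likewise $R_0\le R_0^G+o(1)$.

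Finally, let $P$ be fixed, and let $f_d$ be the symmetric tensors in the Hermite expansion of $f$. Conditioning on $Pg$ replaces $f_d$ by $P^{\otimes d}f_d$. For $d\ge1$,
$$\|P^{\otimes d}f_d\|^2\le\|(P\otimes I\otimes\dots\otimes I)f_d\|^2=\tfrac kn\|f_d\|^2 .$$
The equality holds because the contraction of $f_d$ with itself over $d-1$ indices commutes with signed permutations, and is therefore a scalar matrix. Thus $R_0^G\le k/n$. ∎

The next lemma constructs the strategy. Its second stage combines the repeated thinning of [4] with the signed hashing of [11].

**Lemma 4.** *Under (1), there is a strategy for $g$ with at most $k$ queries which has the following properties. It splits the coordinates into fixed blocks of size between $\theta^6$ and $3\theta^6$ and treats the blocks independently. It reads all coordinates in a random set $S$, and*
$$\mathbb P(i\in S\mid g_i=x)\to p\qquad\text{uniformly in }i\text{ and in }||x|-\theta|\le\sqrt\theta .$$

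*Proof.* For $\lambda=0$ take $S=\varnothing$. For $\lambda>0$ and small fixed $\varepsilon$, we treat a block of size $N$ with $(2\lambda+O(\varepsilon))N/\theta^2$ queries and obtain the probability $p+O(\varepsilon)+o(1)$. This suffices: decrease $\lambda$ by $O(\varepsilon)$ and let $\varepsilon\to0$ slowly.

Condition on the values $x_l$ in the block, with $x_i=x$. With probability tending to one,
$$N^{-1}\textstyle\sum_lx_l^2=1+o(1),\qquad |x_l|\le\theta^{1/4}\ \text{ for all }l\ne i.$$
We assume this from now on.

Let $\tau_\delta$ be the rule $\tau$ of Lemma 1, checked only at multiples of $\delta$. Then $\tau_\delta\ge\tau$, and $\tau_\delta\to\tau$ almost surely as $\delta\to0$. Choose a large $t_*$, and then a small $\delta$ with $t_*/\delta$ an integer, so that
$$\mathbb E_0\min\{\tau_\delta,t_*\}\le2\lambda+\varepsilon,\qquad\mathbb P_0(\tau_\delta>t_*)\le\varepsilon^2/4,\qquad|\mathbb P_{\pm1}(\tau_\delta>t_*)-p|\le\varepsilon .$$
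The subscript denotes the drift.

*First stage.* Initially all coordinates are active and have score zero. We perform $t_*/\delta$ rounds. In each round, split the active coordinates at random into groups of size $r=\lceil\theta^2/\delta\rceil$ and discard the remainder. For each group, query $Y=r^{-1/2}\sum\epsilon_lx_l$ with fresh random signs, and add $\sqrt\delta\,\epsilon_lY$ to the score of each member $l$. After round $j$, deactivate the coordinates whose scores lie in the wedge at time $j\delta$.

We claim that the score sequences of any two coordinates converge jointly in law to independent copies of $(B_{j\delta})_j$ stopped at $\tau_\delta$. The drift is $\operatorname{sign}x$ for the coordinate $i$ and $0$ for the others.

Suppose this holds through round $j$, and let $A$ be the active set. By Chebyshev's inequality, both $|A|/N$ and $N^{-1}\sum_{l\in A}x_l^2$ tend in probability to $\mathbb P_0(\tau_\delta>j\delta)>0$. Consider two given active coordinates. With probability tending to one, neither is discarded, and neither has the other one or $i$ as a partner in its group. The mean of $x_l^2$ over the partners of each tends to $1$, since its sampling variance is $O(\theta/r)$. The increment of the score of $l$ is
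$$\sqrt{\delta/r}\;x_l+\sqrt{\delta/r}\sum_{l'\ne l}\epsilon_l\epsilon_{l'}x_{l'} .$$
The central limit theorem for the random signs now proves the claim through round $j+1$.

Consequently this stage uses $(\mathbb E_0\min\{\tau_\delta,t_*\}+o_{\mathbb P}(1))N/\theta^2$ queries. We abort rather than exceed $(2\lambda+2\varepsilon)N/\theta^2$. The coordinate $i$ survives with probability within $\varepsilon+o(1)$ of $p$. With probability tending to one, the weight $W=\sum_{l\in A\setminus\{i\}}(1+x_l^2)$ of the other survivors is at most $\varepsilon^2N$.

*Second stage.* For $j=0,\dots,\lceil\log_2\theta\rceil-1$, throw the active coordinates independently and uniformly into $n_j=\lceil\varepsilon2^{-j}N/\theta^2\rceil$ buckets. Query a randomly signed sum of each bucket, and keep the buckets whose sum has modulus at least $\theta/2$.

Suppose that $W\le\varepsilon^24^{-j}N$ before round $j$. In the bucket of a given coordinate, the contribution of the other members, apart from $i$, has second moment at most $W/n_j\le\varepsilon2^{-j}\theta^2$. So $i$ is lost with probability at most $16\varepsilon2^{-j}$, and any other coordinate is kept with probability at most $16\varepsilon2^{-j}+1/n_j$. By Markov's inequality, the new weight exceeds $\varepsilon^24^{-j-1}N$ with probability at most $64\varepsilon2^{-j}+4/n_j$.

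These probabilities sum to $O(\varepsilon)+o(1)$. Outside these events at most $\varepsilon^2N/\theta^2+1$ coordinates remain. We read them all, and abort if there are more. The second stage uses $O(\varepsilon N/\theta^2)$ queries. ∎

The last lemma shows that every strategy leaves enough coordinates almost unexplored. Put $T_i=\theta^2t_i$, $X_i=\theta M_i$, $L_i=L(T_i,X_i)$, and
$$U=\{i:\ T_i\le K,\ |X_i|\le K\}.$$

**Lemma 5.** *Assume (1) and let $p<p'<1$. There is a constant $K$ such that, for any sequence of strategies for $g$,*
$$\mathbb P\Big(\frac1n\sum_{i\in U}L_i\ge1-p'\Big)\to1 .$$
*For a localized function $w$, we have $\mathbb E[w(g_i)\mid\mathcal F]=(L_i+o(1))\,\mathbb Ew(Z)$ uniformly over $i\in U$ and over the answers.*

*Proof.* Let $T_i^j,X_i^j$ be the values after $j$ queries. Query $j$ adds $\theta^2s_{j,i}^2$ to the first and $\theta s_{j,i}\xi_j$ to the second, and $\sum_iT_i=\theta^2k$. By Lemma 1(b) and the Doob decomposition,
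$$\frac1n\sum_iV(T_i,X_i)\ge V(0,0)-\frac{\ell\theta^2k}{2n}+\mathcal M=1-p+o(1)+\mathcal M,$$
where $\mathcal M$ is the final value of a martingale started at zero.

Let $D_j$ be the vector with coordinates $V_x(T_i^j,X_i^j)$. The Gaussian Poincaré inequality in the variable $\xi_j$ gives
$$\mathbb E\mathcal M^2\le\theta^2n^{-2}\sum_j\mathbb E\langle s_j,D_j\rangle^2 .$$
Since $V_x$ is bounded and Lipschitz, $|D_j|^2\le Cn$ and $\mathbb E|D_j-D_l|^2\le C\theta^2|j-l|$.

Divide the queries into intervals of length $\lceil\sqrt n\rceil$, and on each interval replace $D_j$ by its initial value. Bessel's inequality bounds the resulting sum by $Cn$ per interval. The replacement costs $O(\theta^2\sqrt n)$ per query. Hence $\sum_j\mathbb E\langle s_j,D_j\rangle^2=O(n^{3/2})$, and $\mathcal M\to0$ in $L^2$.

With probability tending to one, $\sum_iX_i^2=\theta^2\sum_j\xi_j^2\le Cn$. On this event $|U^c|\le Cn/K$, and Cauchy–Schwarz gives
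$$\sum_{i\notin U}V(T_i,X_i)\le C\sum_{i\notin U}(1+|X_i|)\le Cn/\sqrt K .$$
Since $V\le L$, the first assertion holds for large $K$.

For $i\in U$, the conditional density of $g_i$ relative to the standard normal law is
$$(1-t_i)^{-1/2}\exp\frac{2xM_i-t_ix^2-M_i^2}{2(1-t_i)}\le2e^{2K|x|/\theta}.\tag{8}$$
Its even part equals $L_i+o(1)$ uniformly for $||x|-\theta|\le\sqrt\theta$. Localization and (8) make the remaining values of $x$ negligible. ∎

**Theorem 1.** *Let $n\to\infty$ and $q=q_n\to\infty$, where $2<q\le\infty$ and $k\le n$.*

1. *Under (1),*
$$R(n,k,q)\to\Psi_\beta(p(\lambda)).$$
*In particular, the limit is $p(\lambda)$ if $q\le(2+o(1))\ln n$.*
2. *$R\to0$ if and only if $k\min\{q,\ln n\}/n\to0$, and $R\to1$ if and only if $k\min\{q,\ln n\}/n\to\infty$.*
3. *$R_0\to0$ whenever $k=o(n)$.*

*Proof.* Passing to subsequences, we may assume throughout that $\beta$ exists.

If $q>q':=\ln^3n$, then $1\le\|e\|_{q'}^2/\|e\|_q^2\le n^{2/q'}$. So $n\|e\|_{q'}^2-n\|e\|_q^2$ is $O(1/\ln n)$ in $L^2$, whereas $\operatorname{Var}(n\|e\|_{q'}^2)$ has a positive limit by Lemma 2 and the first step in the proof of Lemma 3. Replacing $q$ by $q'$ therefore changes $R$ and $R_0$ by $o(1)$ and preserves (1). We may thus assume $q\le\ln^3n$.

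Part 3 is contained in Lemma 3. Part 2 follows from part 1 by passing to subsequences, because $R$ is nondecreasing in $k$ and $\theta^2\asymp\min\{q,\ln n\}$. By Lemma 3, it remains to find the limit of $R^G$.

**The case $\beta=1$.** By Lemma 2(a) we may replace $f$ by $\sum_i\varphi(g_i)$. Write $\|\varphi\|^2=\mathbb E\varphi(Z)^2$.

For the lower bound, use the strategy of Lemma 4 and predict by $\sum_{i\in S}\varphi(g_i)$ plus a constant. The error $\sum_{i\notin S}\varphi(g_i)$ is a sum of independent block terms. Its variance is at most
$$\sum_i\mathbb E[\varphi(g_i)^2;\,i\notin S]+3n\theta^6(\mathbb E\varphi(Z))^2=(1-p+o(1))\,n\|\varphi\|^2 .$$
Hence $\liminf R^G\ge p$.

For the upper bound, take any strategy and condition on $\mathcal F$. Omit the coordinates with $Q_{ii}=0$, which are known. Expand $\varphi(g_i)$ in orthonormal Hermite polynomials of $Z_i=(g_i-M_i)/\sqrt{Q_{ii}}$, with coefficients $c_{id}$. Put $\alpha_i^2=\sum_dc_{id}^2=\mathbb E[\varphi(g_i)^2\mid\mathcal F]$ and $r_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$. Then
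$$\operatorname{Var}\Big(\sum_i\varphi(g_i)\,\Big|\,\mathcal F\Big)=\sum_{d\ge1}\sum_{i,j}c_{id}c_{jd}r_{ij}^d\ \ge\ \sum_{i\in U}\sum_{d\ge2}c_{id}^2-2\sum_j\sum_{i\in U\setminus\{j\}}r_{ij}^2\alpha_i\alpha_j.\tag{9}$$
Here we dropped the term $d=1$ and the terms with $i,j\in U^c$. This is allowed because each matrix $(r_{ij}^d)$ is positive semidefinite.

For $i\in U$ we have $Q_{ii}\ge1/2$ and $\alpha_i\le C\|\varphi\|$. Since $Q$ is a projection,
$$\sum_{i\in U\setminus\{j\}}r_{ij}^2\le\frac2{Q_{jj}}\sum_{i\ne j}Q_{ij}^2=2t_j .$$
The expectation of the last term in (9) is therefore at most
$$C\|\varphi\|\,\mathbb E\sum_jt_j\alpha_j\le C\sqrt{kn}\,\|\varphi\|^2=o(n\|\varphi\|^2).$$

Also $c_{i0}^2+c_{i1}^2=o(\|\varphi\|^2)$ uniformly on $U$. Indeed, the part of $\varphi$ on $|x|\le\theta/2$ is negligible by (8) and localization. The rest is supported on $|Z_i|\ge\theta/3$, where Cauchy–Schwarz applies.

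By Lemma 5, the expectation of (9) is at least $(1-p'-o(1))\,n\|\varphi\|^2$. Letting $p'\downarrow p$ gives $\limsup R^G\le p$.

**The case $\beta<1$.** By Lemma 2(b), it suffices to show that the largest value of $\operatorname{Var}\mathbb E[f_\varepsilon\mid\mathcal F]$ tends to $I_\varepsilon(p)$ for each fixed $\varepsilon$.

For the lower bound, use Lemma 4 again. A block of size $N$ contributes the factor $1-\frac Nn\big(pu+(1-p)v+o(1)\big)$ to $\mathbb E[G_u^SG_v^{S^c}]$. Hence, for $u,v\ge0$, with the convention $G_0^A=1$,
$$\mathbb E[G_u^SG_v^{S^c}]\to e^{-pu-(1-p)v}.$$
As in (7), with $\kappa=p$, both $\operatorname{Var}f_\varepsilon^S$ and $\operatorname{Cov}(f_\varepsilon,f_\varepsilon^S)$ tend to $I_\varepsilon(p)$. Since $f_\varepsilon^S$ is $\mathcal F$-measurable, Cauchy–Schwarz gives $\liminf\operatorname{Var}\mathbb E[f_\varepsilon\mid\mathcal F]\ge I_\varepsilon(p)$.

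For the upper bound, take any strategy. Since $L_i\le e^K$ on $U$, Lemma 5 allows us to shrink $U$, in an $\mathcal F$-measurable way, so that $n^{-1}\sum_{i\in U}L_i\to1-p'$ in probability. We claim that, for every $u>0$,
$$\mathbb E[G_u\mid\mathcal F]-e^{-(1-p')u}\,\mathbb E[G_u^{U^c}\mid\mathcal F]\to0\quad\text{in }L^1.\tag{10}$$

Assume (10) for the moment. Taking expectations gives $\mathbb EG_u^{U^c}\to e^{-p'u}$. Integrating (10) and using boundedness gives $\mathbb E[f_\varepsilon-f_\varepsilon^{U^c}\mid\mathcal F]\to0$ in $L^2$, with $\kappa=p'$. By (7),
$$\operatorname{Var}\mathbb E[f_\varepsilon\mid\mathcal F]\le\operatorname{Var}f_\varepsilon^{U^c}+o(1)\to I_\varepsilon(p').$$
Letting $p'\downarrow p$ gives the upper bound.

We prove (10) by a resampling argument in the style of the Chen–Stein method [12]. Write $\psi=\psi_{y(u)}$ and $\rho_i=\mathbb E[\psi(g_i)\mid\mathcal F]$. By Lemma 5, $\rho_i\le C/n$ on $U$, and $\sum_{i\in U}\rho_i\to(1-p')u$ in probability. For $z\in[0,1]$ put
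$$\Pi(g)=G_u^{U^c}\prod_{i\in U}(1-z\psi(g_i)),\qquad H(z)=\mathbb E[\Pi(g)\mid\mathcal F].$$
Let $\Pi_i$ be the product $\Pi$ with the $i$th factor omitted.

For $i\in U$, let $g_i'$ be a copy of $g_i$ that is independent of $g$ given $\mathcal F$. Define the vector $g^{(i)}$ by
$$g^{(i)}_j=g_j+(g_i'-g_i)\,Q_{ij}/Q_{ii}.$$
It has the same conditional law as $g$, and its $i$th coordinate is $g_i'$. Thus
$$-H'(z)=\sum_{i\in U}\mathbb E[\psi(g_i')\,\Pi_i(g^{(i)})\mid\mathcal F].\tag{11}$$

Except with conditional probability $O(n^{-3})$, we have $|g_i|,|g_i'|\le2\theta$. In that case, for $j\ne i$,
$$|g_j^{(i)}-g_j|\le8\theta|Q_{ij}|\le8\theta\sqrt{t_i}\le8\sqrt K .$$
Put $\omega(x)=\sup_{|x'-x|\le8\sqrt K}|\psi'(x')|$. Then
$$|\Pi_i(g^{(i)})-\Pi_i(g)|\le8\theta\sum_j|Q_{ij}|\,\omega(g_j).$$
From $|x\psi'(x)|\le q\psi(x)$, and from $|\psi'|\le2q\psi(1)$ on $[-1,1]$, we get $\omega(x)\le2q\,\psi(|x|+C)$. A Gaussian shift and Hölder's inequality then give
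$$\mathbb E\omega(Z)\le Cq\,(\mathbb E\psi(Z))^{3/4}\le Cqn^{-3/4}.$$

Since $\sum_i|Q_{ij}|\le\sqrt n$, replacing $g^{(i)}$ by $g$ in (11) causes an error in $L^1$ of at most
$$\frac Cn\cdot\theta\sqrt n\cdot n\,\mathbb E\omega(Z)+O(n^{-2})=O(\theta qn^{-1/4})=o(1).$$
Replacing $\Pi_i(g)$ by $\Pi(g)$ costs at most $\sum_{i\in U}\rho_i^2=O(1/n)$. Hence $H'(z)+(1-p')uH(z)\to0$ in $L^1$, uniformly in $z$. Integrating this equation over $[0,1]$ gives (10), and the theorem follows. ∎

## 3. Numerical values

For $q\to\infty$ with $q=o(\ln n)$, the parameter is $\lambda=\lim kq/n$ and the limiting share is $p(\lambda)$. For $q=\infty$ the parameter is $\lambda=\lim(k\ln n)/n$, and the integral $J_0$ reduces to a dilogarithm:
$$\Psi_0(p)=1+\frac{12}{\pi^2}\operatorname{Li}_2(p-1).$$
The following values are computed from these formulas; no simulation is involved.

| $\lambda$ | $0.5$ | $1$ | $2$ | $4$ |
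|---|---|---|---|---|
| $q\to\infty$, $q=o(\ln n)$ | $0.24$ | $0.44$ | $0.71$ | $0.93$ |
| $q=\infty$ | $0.21$ | $0.40$ | $0.67$ | $0.92$ |

For $q=c\ln n$, integration of (5) gives
$$\frac{\theta^2}{\ln n}\to\begin{cases}2c,&0<c\le2/\ln(2e),\\ c\,e^{2/c-1},&2/\ln(2e)\le c\le2,\\ 2,&c\ge2,\end{cases}$$
where $e$ now denotes Euler's number. The critical number of queries $n/\theta^2$ is therefore not monotone in $q$: it is smallest at $q\approx1.18\ln n$. The two break points agree, to leading order, with the transition points of the variance found in [3].

## References

1. E. A. Gorbunov, E. A. Vorontsova, A. V. Gasnikov. On the upper bound for the mathematical expectation of the norm of a vector uniformly distributed on the sphere and the phenomenon of concentration of uniform measure on the sphere // arXiv:1804.03722.
2. G. Paouris, P. Valettas, J. Zinn. Random version of Dvoretzky's theorem in $\ell_p^n$ // Stochastic Process. Appl. 2017. Vol. 127.
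3. A. Lytova, K. Tikhomirov. The variance of the $\ell_p^n$-norm of the Gaussian vector, and Dvoretzky's theorem // arXiv:1705.05052.
4. J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation // IEEE Trans. Inform. Theory. 2011. Vol. 57. P. 6222–6235.
5. P. Indyk, E. Price, D. P. Woodruff. On the power of adaptivity in sparse recovery // arXiv:1110.3850.
6. E. Arias-Castro, E. J. Candès, M. Davenport. On the fundamental limits of adaptive sensing // arXiv:1111.4646.
7. R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation // Bernoulli. 2014. Vol. 20. P. 2217–2246.
8. M. L. Malloy, R. D. Nowak. Near-optimal adaptive compressed sensing // arXiv:1306.6239.
9. M. Sobel, A. Wald. A sequential decision procedure for choosing one of three hypotheses concerning the unknown mean of a normal distribution // Ann. Math. Statist. 1949. Vol. 20. P. 502–522.
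10. P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory // Ann. Inst. H. Poincaré Probab. Statist. 1987. Vol. 23. P. 397–423.
11. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams // Theoret. Comput. Sci. 2004. Vol. 312. P. 3–15.
12. L. H. Y. Chen. Poisson approximation for dependent trials // Ann. Probab. 1975. Vol. 3. P. 534–545.
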